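\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}

\title{A Finite Criterion for AM--GM Certificates with Multipliers,\\
and a Hilbert-Type Theorem for Real Subdivisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
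We determine which real polynomials, nonnegative on the orthant, have a
nonzero multiple that is a sum of weighted AM--GM circuits and positive
monomials. Zeros are allowed, and the degree and number of variables are
arbitrary. The answer is a test on the weighted homogeneous components of
the polynomial, decidable for rational input. When the test is passed,
midpoint circuits and a multiplier with nonnegative coefficients suffice.
For rational input we also determine when this certificate can be written
in integers. We then allow the orthant to be covered by finitely many real
simplicial cones, each with its own multiplier. Every form of degree $d$ in
$n$ variables that is nonnegative on the orthant has such a certificate if
and only if $n\leq2$, $d\leq3$, or $(n,d)=(3,4)$. In these cases each cone
needs no multiplier and at most one midpoint circuit.
\end{abstract}

\section{Setup}

\subsection{Convention}

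Polynomials have real coefficients and variables $z=(z_1,\ldots,z_n)$.
A polynomial is called \emph{nonnegative} if it is nonnegative on the
orthant $\R_{\geq0}^n$. We write $H=z_1+\cdots+z_n$ and
$\one=(1,\ldots,1)$. A \emph{circuit} is a nonzero polynomial
\begin{equation}\label{eq:circuit}
 a\Bigl(\sum_l\mu_l\,(z/p)^{\alpha_l}-(z/p)^{\gamma}\Bigr),
 \qquad \mu_l>0,\quad \sum_l\mu_l=1,\quad \gamma=\sum_l\mu_l\alpha_l,
\end{equation}
with $a>0$, $p\in\R_{>0}^n$ and $\alpha_l,\gamma\in\N^n$. It is nonnegative
by the weighted AM--GM inequality. A \emph{midpoint circuit} has two
weights, both $1/2$. Equivalently, it is a polynomial
$az^\alpha(1-cz^\beta)^2$ with $a,c>0$ and $0\neq\beta\in\Z^n$.

Let $\cA$ be the set of finite sums of circuits and monomials with positive
coefficients. Let $\cM\subseteq\cA$ be the subset obtained by allowing only
midpoint circuits. An \emph{integer certificate} for $f$ is an identity
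\begin{equation}\label{eq:integer}
 gf=r+\sum_i\bigl(a_iz^{\alpha_i}+b_iz^{\gamma_i}
       -c_iz^{(\alpha_i+\gamma_i)/2}\bigr),\qquad c_i^2\leq4a_ib_i,
\end{equation}
between polynomials, in which $g\neq0$ and $r$ have nonnegative integer
coefficients and $a_i,b_i,c_i$ are positive integers.

A \emph{cover certificate} for a form $f$ consists of finitely many
invertible matrices $T$ with nonnegative real entries, whose cones
$T\R_{\geq0}^n$ cover the orthant, together with nonzero nonnegative
polynomials $g_T$ such that $g_T(z)f(Tz)\in\cA$. The cones are its
\emph{leaves}.

\subsection{Related work}

Xu and Yu~\cite{xuyu} prove the Vasc inequality in eleven variables with a
cover certificate, following the nine-variable proof of Guo, Qiu, Cao and
Feng~\cite{guo}. Their cones come from difference substitutions. Their
leaves are integer certificates whose multiplier is a constant times $H^k$,
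with $k\leq3$. We ask which inequalities these ingredients can prove. Yang
asked the corresponding question for difference substitution alone;
see~\cite{yao}.

For strictly positive forms, either a power of $H$~\cite{polya} or a
subdivision~\cite{yao,adhs} already gives nonnegative coefficients, so the
question concerns zeros. Castle, Powers and Reznick~\cite{cpr} characterize
the forms for which a power of $H$ suffices. Handelman~\cite{handelman}
shows that some nonzero multiplier with nonnegative coefficients suffices
exactly when all face polynomials are positive on the open orthant. Neither
certificate permits a zero in the open orthant.

Circuits do permit such zeros. They were studied by Reznick~\cite{reznick},
and $\cA$ is the orthant version of the cones of Iliman and de
Wolff~\cite{iliman} and of Chandrasekaran and Shah~\cite{cs}. The zero set
of a circuit sum in the open orthant is known to be affine in logarithmic
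coordinates; see~\cite{dressler,fdw}. The Positivstellens\"atze for these
cones that we know of~\cite{cs,wang,dm} assume strict positivity.
Theorem~\ref{thm:leaf} gives a necessary and sufficient condition with zeros
allowed, and so answers the analogue of Hilbert's seventeenth problem for
AM--GM on the orthant. Its gluing step follows the local--global arguments
of Einsiedler, Mouat and Tuncel~\cite{emt} and of
Scheiderer~\cite{scheiderer}; see also~\cite{bss}.

For subdivisions, Sloth~\cite{sloth} gives a nonnegative quartic on a
triangle that has a negative Bernstein coefficient in every triangulation.
Harris and Parrilo~\cite{hp} combine univariate subdivision with geometric
mean tests. Theorem~\ref{thm:cover} is modeled on Hilbert's
theorem~\cite{hilbert} that all positive semidefinite forms of even degree
$d$ are sums of squares exactly when $n\leq2$, $d\leq2$, or $(n,d)=(3,4)$.

\subsection{Statement}

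On the open orthant we use logarithmic coordinates $z_i=e^{u_i}$ and regard
polynomials as functions of $u\in\R^n$. For $f=\sum_\alpha c_\alpha z^\alpha$,
$w\in\R^n$ and $\lambda\in\R$, define the \emph{slice} $f_{w,\lambda}$ and
the set $Z_f(w,\lambda)$ by
\[
 f_{w,\lambda}=\sum_{w\cdot\alpha=\lambda}c_\alpha z^\alpha,\qquad
 Z_f(w,\lambda)=\{u\in\R^n: f_{w,\mu}(u)=0\text{ for all }\mu\leq\lambda\}.
\]
Define $Z_f^-(w,\lambda)$ in the same way with $\mu<\lambda$. It equals
$Z_f(w,\lambda-\eps)$ for small $\eps>0$. The zero set of $f$ in the open
orthant is $Z_f(0,0)$.

\begin{definition}\label{def:test}
The polynomial $f$ \emph{passes the slice test} if the following hold for
every $(w,\lambda)$.
\begin{enumerate}
 \item[(S1)] The set $Z_f(w,\lambda)$ is empty or an affine subspace.
 \item[(S2)] At each point of $Z_f(w,\lambda)$ the gradient of
 $f_{w,\lambda}$ vanishes, and its second derivative is positive in every
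 direction parallel to $Z_f^-(w,\lambda)$ but not to $Z_f(w,\lambda)$.
 \item[(S3)] For all $(w',\lambda')$ sufficiently near $(w,\lambda)$, the
 set $Z_f(w',\lambda')$ is empty or contains $Z_f(w,\lambda)$.
\end{enumerate}
\end{definition}

Only finitely many different slices occur, so this is a finite list of
conditions.

\begin{theorem}\label{thm:leaf}
For a nonzero nonnegative polynomial $f$, the following are equivalent.
\begin{enumerate}
 \item[(a)] $gf\in\cA$ for some nonzero polynomial $g$.
 \item[(b)] $gf\in\cM$ for some nonzero polynomial $g$ with nonnegative
 coefficients.
 \item[(c)] $f$ passes the slice test.
\end{enumerate}
If $f$ is a form, then $g$ and all summands in \textup{(b)} can be taken
homogeneous.
\end{theorem}

For example, $(z_1+z_2-1)^2$ violates (S1). Both $(z_1-1)^4$ and
$(z_1-1)^2-(z_1-1)z_2+z_2^2$ violate (S2). The polynomial
$(z_1-1-z_2)^2+z_2(z_2-1)^2$ violates (S3), because its zero $(2,1)$ is not
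a zero of its lowest slice $(z_1-1)^2$ for $w=(0,1)$.

Schur's form $\sum_{\rm cyc}z_1(z_1-z_2)(z_1-z_3)$ passes the test. Its
nonempty proper sets $Z_f$ are the line $\R\one$ and the three planes
$u_i=u_j$. For $w=(0,0,1)$ its first two slices are
$(z_1+z_2)(z_1-z_2)^2$ and $z_3(3z_1z_2-z_1^2-z_2^2)$, and the second is
positive where the first vanishes. Thus Schur's inequality follows from
two-term AM--GM after multiplication by a form with nonnegative
coefficients.

\begin{corollary}\label{cor:leaf}
Let $f$ be a nonzero nonnegative polynomial.
\begin{enumerate}
 \item[(i)] If $f$ has rational coefficients, it is decidable whether the
 conditions of Theorem~\ref{thm:leaf} hold.
 \item[(ii)] If $f$ has rational coefficients, it has an integer
 certificate if and only if it passes the slice test and every nonempty
 $Z_f(w,\lambda)$ is defined by equations $z^\beta=c$ with $\beta\in\Z^n$
 and $c\in\Q$.
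 \item[(iii)] Suppose $f$ is a form with no zero on the boundary of the
 standard simplex. Then $H^kf\in\cM$ for some $k$ if and only if $f$ has at
 most one zero in the simplex and its restriction to the simplex has
 positive definite Hessian at that zero.
\end{enumerate}
\end{corollary}

\begin{theorem}\label{thm:cover}
For positive integers $n$ and $d$, the following are equivalent.
\begin{enumerate}
 \item[(a)] Every nonnegative form of degree $d$ in $n$ variables has a
 cover certificate.
 \item[(b)] For every such form $f$, the orthant is a finite union of real
 simplicial cones $T\R_{\geq0}^n$ with disjoint interiors such that each
 $f(Tz)$ is a form with nonnegative coefficients plus at most one midpoint
 circuit.
 \item[(c)] $n\leq2$, or $d\leq3$, or $(n,d)=(3,4)$.
\end{enumerate}
\end{theorem}

\subsection{Proof strategy}

Section~\ref{sec:reductions} shows that circuit sums and their nonnegative
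factors pass the slice test. It also reduces the converse to local
statements on a toric compactification of the open orthant. In
Section~\ref{sec:leaves}, conditions (S1) and (S2) give a decomposition into
binomial squares near each point. Condition (S3) makes these squares
compatible with the zeros of $f$ at all other points.
Section~\ref{sec:covers} constructs the subdivisions of
Theorem~\ref{thm:cover}. Section~\ref{sec:obstructions} applies
Theorem~\ref{thm:leaf} to a quartic and a quintic, which exclude all
remaining pairs $(n,d)$.

\section{Reductions}\label{sec:reductions}

\subsection{Slices of circuit sums}

Since $f(u-sw)=\sum_\mu e^{-\mu s}f_{w,\mu}(u)$, we have
\begin{equation}\label{eq:asymptotic}
 u\in Z_f(w,\lambda)\iff f(u-sw)=o(e^{-\lambda s})\quad(s\to+\infty).
\end{equation}
For the same reason, if $f$ is nonnegative, then the first slice that does
not vanish at $u$ is positive at $u$.

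\begin{lemma}\label{lem:rational}
If $Z_f(w,\lambda)$ is an affine subspace $u_0+L$, then $L$ is spanned by
rational vectors.
\end{lemma}
\begin{proof}
Put $L'=(L^\perp\cap\Z^n)^\perp\supseteq L$. Two integer exponents agree as
linear functions on $L$ exactly when they agree on $L'$. Distinct
exponentials are linearly independent, so a polynomial that vanishes on
$u_0+L$ vanishes on $u_0+L'$. Hence $L=L'$.
\end{proof}

\begin{lemma}\label{lem:sums}
Every nonzero $F\in\cA$ passes the slice test. Each nonempty
$Z_F(w,\lambda)$ is an intersection of zero sets of circuits in the given
decomposition of $F$.
\end{lemma}
\begin{proof}
Write $F=\sum_iF_i$, and let $E_i\subseteq\R^n$ be the zero set of $F_i$.
It is empty for a monomial. For the circuit~\eqref{eq:circuit}, the equality
case of AM--GM gives
\[
 E_i=\{u:(\alpha_l-\gamma)\cdot(u-\log p)=0\text{ for all }l\}.
\]
On $E_i$ the gradient of $F_i$ vanishes, and the second derivative in the
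direction $v$ is a positive multiple of
$\sum_l\mu_l((\alpha_l-\gamma)\cdot v)^2$. This is positive unless $v$ is
parallel to $E_i$.

Let $d_i(w)$ be the least value of $w\cdot\alpha$ on the support of $F_i$,
and put $K(w,\lambda)=\{i:d_i(w)\leq\lambda\}$. If $F_i$ is a circuit and
$w$ is parallel to $E_i$, then $F_i$ is a single slice. In every other case
the lowest slice of $F_i$ has only positive coefficients.

The summands are nonnegative, so~\eqref{eq:asymptotic} gives
$Z_F(w,\lambda)=\bigcap_iZ_{F_i}(w,\lambda)$. If this set is nonempty, then
each $F_i$ with $i\in K(w,\lambda)$ is a circuit with $w$ parallel to $E_i$,
and
\[
 Z_F(w,\lambda)=\bigcap_{d_i(w)\leq\lambda}E_i,\qquad
 Z_F^-(w,\lambda)=\bigcap_{d_i(w)<\lambda}E_i,\qquad
 F_{w,\lambda}=\sum_{d_i(w)=\lambda}F_i.
\]
These formulas prove (S1) and (S2). The functions $d_i$ are continuous, so
$K(w',\lambda')\subseteq K(w,\lambda)$ for nearby $(w',\lambda')$. This
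proves (S3).
\end{proof}

\subsection{Removing the multiplier}

\begin{lemma}\label{lem:factor}
Suppose that $f$ and $F=gf$ are nonzero and nonnegative, and that $F$ passes
the slice test. Then $f$ passes it, and every nonempty proper
$Z_f(w,\lambda)$ is one of the sets $Z_F(w,\lambda')$.
\end{lemma}
\begin{proof}
The set $\{f>0\}$ is dense in the orthant, so $g$ is nonnegative. Call
$(w,\lambda)$ \emph{active} if $Z_f(w,\lambda)$ is neither empty nor $\R^n$.
The three conditions are immediate at other pairs, since
$Z_f(w,\lambda)=\R^n$ holds exactly when $\lambda<w\cdot\alpha$ on the
support of $f$, which is an open condition.

Let $(w,\lambda)$ be active. Let $f_*$ and $g_*$ be the lowest $w$-slices of
$f$ and $g$. Both are nonnegative, $f_*$ has a zero, and $g_*f_*$ is the
lowest slice of $F$. The zero set of $g_*f_*$ is therefore a proper affine
subspace, on which its Hessian is nowhere zero. A common zero of $f_*$ and
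$g_*$ would have order at least four, so there is none. As an affine
subspace is connected, $g_*$ has no zeros.

Let $e(w)$ be the weight of $g_*$. For every $\nu$,
\begin{equation}\label{eq:product}
 F_{w,\nu+e(w)}=g_*f_{w,\nu}+\sum_{\mu<\nu}g_{w,\,e(w)+\nu-\mu}\,f_{w,\mu}.
\end{equation}
Induction on $\nu$, through the finitely many weights that occur, shows
that $Z_f(w,\nu)=Z_F(w,\nu+e(w))$ and that the gradient of $f_{w,\nu}$
vanishes on this set. On $Z_f^-(w,\nu)$ the right side
of~\eqref{eq:product} equals $g_*f_{w,\nu}$, so the condition on second
derivatives also transfers. This proves (S1) and (S2).

In (S3) only active nearby pairs need checking. For these,
$Z_f(w',\lambda')=Z_F(w',\lambda'+e(w'))$. Since $e$ is continuous, (S3) for
$F$ gives (S3) for $f$.
\end{proof}

\subsection{Compactifying the open orthant}\label{sec:toric}

Let $\Sigma$ be the inner normal fan of a full-dimensional lattice polytope
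$\Delta\subset\R^n$. After dilation, $\Delta$ is very ample, and the face
dual to each $\sigma\in\Sigma$ has a lattice point $\gamma_\sigma$ in its
relative interior. Put
\[
 \eta_\gamma=\frac{z^\gamma}{\sum_{\delta\in\Delta\cap\Z^n}z^\delta}
 \quad(\gamma\in\Delta\cap\Z^n),\qquad
 \phi_\sigma=\eta_{\gamma_\sigma}.
\]
Let $R$ be the real algebra generated by the $\eta_\gamma$. Let $X$ be the
compact set of points of the standard simplex that satisfy all polynomial
relations among the $\eta_\gamma$. For $P\in X$ write
$\cO_P=\{a/b:a,b\in R,\ b(P)\neq0\}$.

The set $X$ is the nonnegative part of the projective toric variety of
$\Sigma$. We use its standard description
\cite[\S\S2.3, 3.2, 12.2]{cls}. It is the disjoint union of strata
$X_\sigma\cong\R^n/\operatorname{span}\sigma$, for $\sigma\in\Sigma$. If
$P\in X_\sigma$ is represented by $\xi\in\R^n$, then $\phi_\sigma(P)>0$.
Moreover, $z^\beta\in\cO_P$ whenever $\beta\in\Z^n$ is nonnegative on
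$\sigma$, and its value at $P$ is $e^{\beta\cdot\xi}$ if
$\beta\perp\sigma$ and $0$ otherwise.

For $\sigma,\tau\in\Sigma$ it follows that
\begin{equation}\label{eq:extend}
 \beta\geq0\text{ on }\sigma\cap\tau
 \quad\Longrightarrow\quad
 \phi_\sigma^Nz^\beta\in\cO_P\text{ for all }P\in X_\tau
 \text{, once $N$ is large}.
\end{equation}
Indeed, $\phi_\sigma=z^{\gamma_\sigma-\gamma_\tau}\phi_\tau$. The linear
function $\gamma_\sigma-\gamma_\tau$ is zero on the rays of $\tau$ that lie
in $\sigma$ and positive on its other rays. So
$\beta+N(\gamma_\sigma-\gamma_\tau)\geq0$ on $\tau$ for large $N$.

Let $\Gamma$ be a finite set of rational functions. We call $f$ a
\emph{positive combination of $\Gamma$ at $P$} if
\[
 f=\sum_{h\in\Gamma}\rho_hh,\qquad \rho_h\in\cO_P,\quad\rho_h(P)>0.
\]
This is an open condition on $P$. It is preserved when we adjoin to $\Gamma$
an element $h'=\sum_hr_hh$ with $r_h\in\cO_P$, because for small $\eps>0$ we
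can use
\begin{equation}\label{eq:adjoin}
 f=\eps h'+\sum_h(\rho_h-\eps r_h)h.
\end{equation}

\begin{lemma}[Gluing]\label{lem:glue}
If $f$ is a positive combination of $\Gamma$ at every point of $X$, then
$a_0f=\sum_{h\in\Gamma}a_hh$ with $a_0,a_h\in R$ strictly positive on $X$.
Every element of $R$ that is strictly positive on $X$ is a polynomial in the
$\eta_\gamma$ with nonnegative coefficients.
\end{lemma}
\begin{proof}
Clear denominators and use compactness. This gives a finite open cover
$(U_j)$ of $X$ and identities $a_{0,j}f=\sum_ha_{h,j}h$ whose coefficients
lie in $R$ and are positive on $U_j$. Let $(\psi_j)$ be a continuous
partition of unity subordinate to the cover. The functions
$\sum_j\psi_ja_{0,j}$ and $\sum_j\psi_ja_{h,j}$ are positive on $X$. They
remain positive when each $\psi_j$ is replaced by a sufficiently close
polynomial approximation. This proves the first assertion.

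For the second we use the device of~\cite{schweighofer}. Let the polynomial
$a(\eta)$ be positive on $X$, and let $E$ be the sum of the squares of
generators of the ideal of relations. For large $C$, the polynomial $a+CE$
is positive on the whole simplex. P\'olya's theorem~\cite{polya} says that a
form positive on the simplex has nonnegative coefficients after
multiplication by a power of the sum of the variables. Homogenize $a+CE$,
apply that theorem, and use $\sum_\gamma\eta_\gamma=1$ and $E=0$ in $R$.
\end{proof}

\section{Polynomial nonnegativity certificates}

\subsection{Leaf certificates}\label{sec:leaves}

Until Section~\ref{sec:leafproof}, let $f$ be a nonzero nonnegative
polynomial that passes the slice test, and let $A$ be its support. A
\emph{binomial} means $B=1-cz^\beta$ with $c\geq0$ and $\beta\in\Z^n$. For
$B=1$ we take $\beta=0$.

\subsubsection{The choice of fan}

Let $\Sigma_0$ be the fan cut out by the coordinate hyperplanes and the
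hyperplanes $(\alpha-\alpha')^\perp$ for distinct $\alpha,\alpha'\in A$.
Take a rational barycentric subdivision of $\Sigma_0$. Let $\Sigma$ be the
fan cut out by the linear spans of all its cones of dimension $n-1$. Then
$\Sigma$ refines the barycentric subdivision and is the normal fan of a
lattice zonotope, so Section~\ref{sec:toric} applies.

For $w$ in the relative interior of $\sigma\in\Sigma$, the ordering of $A$
by $w\cdot\alpha$, including ties, depends only on $\sigma$. We therefore
speak of $\sigma$-slices and write
\[
 Z(\sigma,\alpha)=Z_f(w,w\cdot\alpha)\qquad(\alpha\in A).
\]
This set is invariant under translation by $\operatorname{span}\sigma$. If
$\kappa$ is a face of $\sigma$, the $\sigma$-ordering is obtained from the
$\kappa$-ordering by breaking some ties.

\begin{lemma}\label{lem:chain}
Fix $\sigma\in\Sigma$ and $\alpha\in A$. The sets $Z(\kappa,\alpha)$, for
$\kappa$ a face of $\sigma$, are totally ordered by inclusion. If
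$Z(\sigma,\alpha)$ is nonempty, it is the largest of them.
\end{lemma}
\begin{proof}
Any $w,w'\in\sigma$ lie in a common cone of the barycentric subdivision.
Hence one of them, say $w$, lies in the smallest cone of $\Sigma_0$
containing the other. This labeling is valid whenever $w'$ is in the
relative interior of $\sigma$. For every $\eps>0$, the vectors $w+\eps w'$
and $w'$ order $A$ in the same way. By (S3) at $(w,w\cdot\alpha)$, the set
$Z_f(w',w'\cdot\alpha)$ is empty or contains $Z_f(w,w\cdot\alpha)$.
\end{proof}

\subsubsection{Admissible squares}

Let $P\in X_\sigma$ be represented by $\xi$. If $Z(\sigma,\alpha)$ is
nonempty, a binomial vanishing on it has exponent orthogonal to $\sigma$, so
it lies in $\cO_P$. Let $I_P(\alpha)\subseteq\cO_P$ be the ideal generated
by these binomials. If $Z(\sigma,\alpha)$ is empty, put
$I_P(\alpha)=\cO_P$. By Lemma~\ref{lem:rational}, $I_P(\alpha)=\cO_P$
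whenever $\xi\notin Z(\sigma,\alpha)$. Define the $\cO_P$-module
\[
 J_P=\sum_{\alpha\in A}z^\alpha I_P(\alpha)^2.
\]
An \emph{admissible square} is a function $\phi_\sigma^Nz^\alpha B^2$, with
$\sigma\in\Sigma$, $N\in\N$, $\alpha\in A$ and $B$ a binomial, that belongs
to $J_P$ for \emph{every} $P\in X$.

\begin{lemma}[Extension]\label{lem:extension}
Let $\sigma\in\Sigma$ and $\alpha\in A$.
\begin{enumerate}
 \item[(i)] If $Z(\sigma,\alpha)$ is nonempty and the binomial $B$ vanishes
 on it, then $\phi_\sigma^Nz^\alpha B^2$ is admissible for large $N$.
 \item[(ii)] If $Z(\sigma,\alpha)$ is empty, there is an admissible square
 $h$ such that $h/z^\alpha$ lies in $\cO_P$ and is positive at $P$ for all
 $P\in X_\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y$ be the largest set in Lemma~\ref{lem:chain}. In case (i), the
binomial $B=1-cz^\beta$ satisfies
\begin{equation}\label{eq:B}
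 B=0\text{ on }Y,\qquad \beta\geq0\text{ on }\sigma.
\end{equation}
In case (ii) we find a binomial that satisfies~\eqref{eq:B} and equals $1$
on $X_\sigma$. If $Y$ is empty, take $B=1$. Otherwise $Y=Z(\kappa,\alpha)$
is an affine subspace with rational direction space $L$.

We claim that $L$ misses the relative interior of $\sigma$. Suppose that $w$
lies in both, and let $u\in Y$. Every $\kappa$-slice up to that of $\alpha$
vanishes on the line $u+\R w$. All $w$-slices of these polynomials then
vanish at $u$. They include all $\sigma$-slices of $f$ up to that of
$\alpha$, so $u\in Z(\sigma,\alpha)$, a contradiction.

Thus the image of $\sigma$ in $\R^n/L$ is a rational cone that is not a
linear subspace. Hence some $\beta\in L^\perp\cap\Z^n$ is nonnegative and
not identically zero on $\sigma$. Choose $c>0$ so that $B=1-cz^\beta$
vanishes on $Y$. This binomial has the required properties.

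It remains to show that~\eqref{eq:B} makes $h=\phi_\sigma^Nz^\alpha B^2$
admissible for large $N$. Let $P\in X_\tau$, and now put
$\kappa=\sigma\cap\tau$. In the $\kappa$-slice of $\alpha$, choose an
exponent $\alpha'$ that is last in the $\tau$-ordering. Every $\kappa$-slice
up to that of $\alpha$ is a sum of $\tau$-slices up to that of $\alpha'$.
Therefore
\[
 Z(\tau,\alpha')\subseteq Z(\kappa,\alpha)\subseteq Y,
 \qquad \alpha-\alpha'\perp\kappa.
\]
By~\eqref{eq:extend}, both $\phi_\sigma^Nz^{\alpha-\alpha'}$ and
$\phi_\sigma^Nz^{\alpha-\alpha'}B^2$ lie in $\cO_P$ for large $N$. If
$Z(\tau,\alpha')$ is nonempty, then $B\in I_P(\alpha')$, and the first
membership gives $h\in z^{\alpha'}I_P(\alpha')^2$. If it is empty, the
second gives the same conclusion. There are finitely many cones $\tau$, so
one $N$ serves for all $P$.
\end{proof}

\subsubsection{Local decompositions}

Call a finite set $S\subset\Z^p\setminus\{0\}$ \emph{full} if the matrices
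$kk^\tp$, $k\in S$, span the space of real symmetric $p\times p$ matrices.

\begin{lemma}\label{lem:matrix}
Let $b=(b_1,\ldots,b_p)^\tp$ have entries in $\cO_P$ that vanish at $P$. For
$k\in\Z^p$ put $B_k=1-\prod_l(1-b_l)^{k_l}$.
\begin{enumerate}
 \item[(i)] If $S$ is full, the squares $B_k^2$, $k\in S$, generate the
 ideal $(b_1,\ldots,b_p)^2$.
 \item[(ii)] If $M$ is a symmetric matrix over $\cO_P$ and $M(P)$ is
 positive definite, then $b^\tp Mb$ is a positive combination of
 $\{B_k^2:k\in S\}$ at $P$ for some full set $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
We can write $B_k=v_k^\tp b$ with $v_k\in\cO_P^p$ and $v_k(P)=k$. Consider
the map $\Phi(\rho)=\sum_{k\in S}\rho_kv_kv_k^\tp$ from $\cO_P^S$ to the
symmetric matrices over $\cO_P$. If $S$ is full, a maximal minor of $\Phi$
is nonzero at $P$. So $\Phi$ has an $\cO_P$-linear right inverse $\Psi$,
which proves (i).

The convex cone generated by all $kk^\tp$ is dense in the positive
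semidefinite cone, so it contains every positive definite matrix. Apply this
to $M(P)-\eps\sum_{k\in S_0}kk^\tp$, with $S_0$ full and $\eps>0$ small. We
obtain $M(P)=\sum_{k\in S}a_kkk^\tp$ with $S$ full and all $a_k>0$. Then
$\rho=a+\Psi(M-\Phi(a))$ satisfies $\Phi(\rho)=M$ and $\rho(P)=a$.
\end{proof}

\begin{lemma}[Local decomposition]\label{lem:local}
At every $P\in X$, the polynomial $f$ is a positive combination of a finite
set of admissible squares that generates $J_P$.
\end{lemma}
\begin{proof}
Let $P\in X_\sigma$ be represented by $\xi$. List the nonzero
$\sigma$-slices of $f$ in increasing order as $f_1,\ldots,f_r$. Choose an
exponent $\alpha_j$ of $f_j$, and put $F_j=z^{-\alpha_j}f_j$,
$Z_j=Z(\sigma,\alpha_j)$ and $Z_0=\R^n$. The exponents of $F_j$ lie in
$\sigma^\perp$. Each $z^{\alpha_{j+1}-\alpha_j}$ lies in $\cO_P$ and
vanishes at $P$. Let $m$ be the largest index with $\xi\in Z_m$. Then
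\begin{equation}\label{eq:J}
 J_P=\sum_{j\leq m}z^{\alpha_j}I_P(\alpha_j)^2+z^{\alpha_{m+1}}\cO_P,
\end{equation}
with the last term omitted if $m=r$.

Suppose that $m<r$. Since $f$ is nonnegative, $F_{m+1}(\xi)>0$. So
$\sum_{j>m}f_j$ is $z^{\alpha_{m+1}}$ times an element of $\cO_P$ that is
positive at $P$. Some admissible square has the same form. If $Z_{m+1}$ is
empty, this is Lemma~\ref{lem:extension}(ii). Otherwise apply part (i) of
that lemma to a binomial that vanishes on $Z_{m+1}$ but not at $\xi$. This
square accounts for the slices with $j>m$ and for the last term
of~\eqref{eq:J}.

For the remaining slices, choose a basis $\beta_1,\beta_2,\ldots$ of
$\sigma^\perp\cap\Z^n$ whose first $p_j$ members generate the integer
vectors orthogonal to $Z_j$, for each $j\leq m$. This is possible because
these lattices are nested and saturated. Here $p_0=0$. Put
$b_l=1-e^{-\beta_l\cdot\xi}z^{\beta_l}$. By Lemma~\ref{lem:rational},
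\[
 Z_j=\{b_1=\cdots=b_{p_j}=0\},\qquad I_P(\alpha_j)=(b_1,\ldots,b_{p_j}).
\]
The function $F_j$ is a Laurent polynomial in the $1-b_l$. By (S2) it
vanishes on $Z_j$ together with its gradient. Hence $F_j=b^\tp M_jb$, where
$b=(b_1,\ldots,b_{p_j})^\tp$ and $M_j$ is symmetric over $\cO_P$. The second
part of (S2) says that the principal submatrix of $M_j(P)$ with indices
$p_{j-1}<l\leq p_j$ is positive definite.

Put $Q_j=\sum_{l\leq p_j}b_l^2$, so that $Q_0=0$, and define
\[
 G_j=F_j+CQ_{j-1}-Cz^{\alpha_{j+1}-\alpha_j}Q_j\qquad(1\leq j\leq m),
\]
omitting the last term for $j=m$. The added terms telescope, so
$\sum_{j\leq m}z^{\alpha_j}G_j=\sum_{j\leq m}f_j$. As a quadratic form in
$b_1,\ldots,b_{p_j}$, the function $G_j$ has at $P$ the matrix $M_j(P)$ with
$C$ added to the first $p_{j-1}$ diagonal entries. This matrix is positive
definite for large $C$.

By Lemma~\ref{lem:matrix}, $G_j$ is a positive combination at $P$ of squares
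$B^2$ that generate $I_P(\alpha_j)^2$, where each $B$ is a binomial
vanishing on $Z_j$. By Lemma~\ref{lem:extension}(i), each
$z^{\alpha_j}B^2$ becomes admissible after multiplication by a power of
$\phi_\sigma$, and $\phi_\sigma(P)>0$.
\end{proof}

\subsubsection{The exact criterion}\label{sec:leafproof}

\begin{proof}[Proof of Theorem~\ref{thm:leaf}]
Clearly (b) implies (a). Lemmas~\ref{lem:sums} and~\ref{lem:factor} show
that (a) implies (c). Assume (c).

There is one finite set $\Gamma_0$ of admissible squares that generates
$J_P$ for all $P$. To construct it, consider each pair $(\sigma,\alpha)$. If
$Z(\sigma,\alpha)$ is empty, take the square in
Lemma~\ref{lem:extension}(ii). Otherwise choose a full set of exponents in
the lattice orthogonal to $Z(\sigma,\alpha)$, and apply
Lemma~\ref{lem:extension}(i) to the corresponding binomials. At a point
$P\in X_\sigma$ represented by $\xi\in Z(\sigma,\alpha)$, these squares
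generate $z^\alpha I_P(\alpha)^2$ by Lemma~\ref{lem:matrix}(i). At the other
points of $X_\sigma$ they do so because one of the binomials is a unit.

For each $P$, let $\Gamma_P$ be the set given by Lemma~\ref{lem:local}.
By~\eqref{eq:adjoin} we may assume that it contains $\Gamma_0$. By openness
and compactness, there are finitely many of these sets such that at each
point of $X$, $f$ is a positive combination of one of them. Let $\Gamma$ be
their union. At any point, every member of $\Gamma$ lies in the module
generated by $\Gamma_0$. So~\eqref{eq:adjoin} shows that $f$ is a positive
combination of $\Gamma$ everywhere.

Apply Lemma~\ref{lem:glue} and clear denominators. We get
\begin{equation}\label{eq:final}
 gf=\sum_ig_iB_i^2,
\end{equation}
where the $B_i$ are binomials and $g\neq0$ and the $g_i$ have nonnegative
coefficients. Multiplying by a monomial removes negative exponents and
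proves (b).

If $f$ is a form, take the lowest slice of this identity for $w=\one$. The
lowest slices of nonnegative summands cannot cancel, and the lowest slice of
a midpoint circuit is either the circuit or a positive monomial. This gives
a homogeneous identity of the same kind.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:leaf}]
(i) The slices and the sets $Z_f$, $Z_f^-$ are constant on the cells of the
arrangement $w\cdot\alpha=\lambda$, $w\cdot\alpha=w\cdot\alpha'$, where
$\alpha,\alpha'$ range over the support. Condition (S3) compares incident
cells. In the coordinates $z$, each $Z_f$ is semialgebraic. Condition (S1)
says that it is closed under the coordinatewise operations $\sqrt{pq}$ and
$p^2/q$. Given (S1), condition (S2) concerns tangent spaces of semialgebraic
sets and the operators $z_i\partial/\partial z_i$. The test is thus a
first-order sentence over $\R$, which is decidable by Tarski's theorem.

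(ii) A trinomial in~\eqref{eq:integer} equals
\[
 az^\gamma\Bigl(z^{(\alpha-\gamma)/2}-\frac c{2a}\Bigr)^2
 +\Bigl(b-\frac{c^2}{4a}\Bigr)z^\gamma.
\]
Necessity follows from Lemmas~\ref{lem:sums} and~\ref{lem:factor}.
Conversely, suppose a nonempty $Z_f(w,\lambda)$ has equations of the stated
kind. Then every integer vector orthogonal to it has a positive multiple
$\beta$ such that $z^\beta$ takes a rational value on it. Each binomial used
above is $1$ or vanishes on such a set. The proof still applies when its
exponent is replaced by a positive integer multiple, since this only
rescales $kk^\tp$ and preserves signs on cones. So the $B_i$
in~\eqref{eq:final} can be taken rational. That identity is then a rational
homogeneous linear system in the nonzero coefficients of $g$ and the $g_i$.
It has a positive solution, hence a positive rational one. Clearing
denominators gives~\eqref{eq:integer}.

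(iii) Suppose $H^kf\in\cM$. The set $Z_f(0,0)/\R\one$ is compact, so by (S1)
it has at most one point. Condition (S2) gives the statement on the Hessian.

For the converse, P\'olya's theorem covers the case without zeros, so let
$p$ be the zero. The proofs of Lemmas~\ref{lem:glue} and~\ref{lem:matrix}
apply with $X$ the standard simplex and $R=\R[z]/(H-1)$. For an integer
vector $\beta=\beta^+-\beta^-$ orthogonal to $\one$, put
$h_\beta=((z/p)^{\beta^+}-(z/p)^{\beta^-})^2$. Apply Lemma~\ref{lem:matrix}
with $b_l=1-z_lp_n/(z_np_l)$ for $l<n$. It shows that $f$ is a positive
combination of finitely many $h_\beta$ at $p$. By~\eqref{eq:adjoin} we may
include all the squares $(z_i/p_i-z_j/p_j)^2$. At any other point, $f$ and
one of these squares are positive, so $f$ is a positive combination of the
same set there. Thus $a_0f=\sum a_\beta h_\beta$ with coefficients positive
on the simplex.

By polarization, the squares $(z_i/p_i-z_j/p_j)^2$ generate the square of
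the maximal ideal of $p$ in $R$. Hence also $f=\sum a'_\beta h_\beta$ with
$a'_\beta\in R$. For a polynomial $\psi$ close to $1/a_0$ on the simplex,
all coefficients in
\[
 f=\sum_\beta\bigl(\psi a_\beta+(1-\psi a_0)a'_\beta\bigr)h_\beta
\]
are positive there. Apply P\'olya's theorem to each of them and homogenize.
\end{proof}

\subsection{Finite covers of the orthant}\label{sec:covers}

In this subsection $f$ is a nonzero nonnegative form of degree $d$. It
\emph{has nonnegative coefficients on} a simplicial cone $T\R_{\geq0}^n$ if
$f(Tz)$ does. This property passes to simplicial subcones. A
\emph{subdivision} is a finite cover by simplicial subcones with disjoint
interiors.

\subsubsection{Flags}

A \emph{flag} is an ordered basis $v=(v_1,\ldots,v_n)$ of $\R^n$. A linear
form $\ell$ is \emph{positive at $v$} if the first nonzero number among
$\ell(v_1),\ldots,\ell(v_n)$ is positive. We identify flags with the same
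positive forms. A full-dimensional polyhedral cone \emph{contains $v$} if
all its inward facet forms are positive at $v$.

Let $y_1,\ldots,y_n$ be the coordinates in the basis $v$. The simplicial
cone
\[
 C_\eps(v)=\{y_n\geq0,\ \ y_{i+1}\leq\eps y_i\ (1\leq i<n)\}
\]
contains $v$. For small $\eps>0$ it lies in any given cone that contains
$v$. Call $v$ \emph{good} if $f$ has nonnegative coefficients on
$C_\eps(v)$ for small $\eps$, and \emph{bad} otherwise. The next lemma rests
on the compactness of the space of flags; compare~\cite{ei}.

\begin{lemma}\label{lem:compact}
Let $C$ be a full-dimensional polyhedral cone in the orthant. If every flag
contained in $C$ is good, then $C$ has a subdivision on whose cones $f$ has
nonnegative coefficients.
\end{lemma}
\begin{proof}
For each flag $v$ in $C$, choose a cone $D_v=C_\eps(v)$ on which $f$ has
nonnegative coefficients. Suppose no finite family of these covers $C$. Each
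finite family then misses an open subset of $C$. So some ultrafilter on $C$
contains all the sets $C\setminus D_v$ and the complements of all linear
hyperplanes. Declare $\ell$ positive if $C\cap\{\ell>0\}$ is in the
ultrafilter. This totally orders the real vector space of linear forms.
Every such order on a finite-dimensional space is lexicographic, so it comes
from a flag $v$. This flag is contained in $C$. The facet forms of $D_v$ are
positive at $v$, so $C\cap D_v$ is in the ultrafilter, a contradiction.

Take a finite cover, cut $C$ along all its facet hyperplanes, and
triangulate the pieces. Each resulting cone lies in some $D_v$.
\end{proof}

Write monomials in the $y_i$ with weakly increasing indices, and put
$y_{i_1}\cdots y_{i_d}\preceq y_{j_1}\cdots y_{j_d}$ if $i_l\leq j_l$ for
all $l$. The minimal monomials in the support of $f$ are its \emph{leading
monomials} at $v$.

\begin{lemma}\label{lem:good}
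If all leading monomials at $v$ have positive coefficients, then $v$ is
good. If $n\leq2$ or $d\leq3$, every flag contained in the orthant is good.
\end{lemma}
\begin{proof}
For $\eps\leq1$ and $i<j$, the linear forms $y_i$, $y_j$ and
$\eps y_i-y_j$ have nonnegative coefficients on $C_\eps(v)$. Changing one
factor at a time shows that the same holds for $\eps M-M'$ whenever
$M\prec M'$ are monomials. For small $\eps$, the leading terms therefore
absorb all negative terms.

Now let $v$ be contained in the orthant, so that $f\geq0$ on some
$C_\eps(v)$. The case $n=1$ is trivial. For $n=2$ there is one leading
monomial, and letting $y_2/y_1\to0$ shows that its coefficient is positive.

For $d\leq3$, multiply by $y_1^{3-d}$. This preserves the order of the
monomials and nonnegativity on $C_\eps(v)$, so we may assume $d=3$. Let
$y_iy_jy_k$ be a leading monomial, with $i\leq j\leq k$. Give $y_l$ the
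weight
\[
 \omega_l=0\ \ (l\leq i),\qquad 2\ \ (i<l\leq j),\qquad
 3\ \ (j<l\leq k),\qquad 6\ \ (l>k).
\]
Then $y_iy_jy_k$ has weight at most $5$. Any other monomial $y_ay_by_c$ in
the support, with $a\leq b\leq c$, has $a>i$, $b>j$ or $c>k$. In each case
its weight is at least $6$. The points $y_l=\eps^ls^{\omega_l}$, $0<s\leq1$,
lie in $C_\eps(v)$. Letting $s\to0$ shows that the coefficient of
$y_iy_jy_k$ is positive.
\end{proof}

\subsubsection{Ternary quartics}

\begin{proposition}\label{prop:quartic}
Statement \textup{(b)} of Theorem~\ref{thm:cover} holds for $(n,d)=(3,4)$.
\end{proposition}
\begin{proof}
\emph{The shape of $f$ at a bad flag.} Let $v$ be a bad flag in the orthant.
Label $y_1^{4-m}y_2^{m-k}y_3^k$ by $(m,k)$, where $0\leq k\leq m\leq4$.
Then $\preceq$ is the componentwise order. At $y=(1,s,st)$ this monomial
equals $s^mt^k$, and $f\geq0$ there for $0\leq s,t\leq\eps$. Letting $s\to0$
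and then $t\to0$ shows that the leading monomial with least $m$ has a
positive coefficient. The opposite order of limits does the same for the one
with least $k$.

By Lemma~\ref{lem:good}, there is a third leading monomial, with a negative
coefficient. The only three pairwise incomparable labels are $(2,2)$,
$(3,1)$ and $(4,0)$. Therefore
\[
 f=ay_1^2y_3^2+2ay_1y_3\,r(y_2,y_3)+h_0(y_2,y_3),
\]
where $a>0$, the quadratic form $r$ has $r(1,0)=-\kappa<0$, and
$h_0(1,0)>0$. Completing the square gives
\begin{equation}\label{eq:square}
 f=aQ^2+h(y_2,y_3),\qquad Q=y_1y_3+r=\ell y_3-\kappa y_2^2,
\end{equation}
where $\ell-y_1$ is a linear form in $y_2,y_3$.

\emph{A leaf containing the flag.} Use the coordinates $(\ell,y_2,y_3)$. For
any $\eps>0$, the zero $(1,s,\kappa s^2)$ of $Q$ lies in the interior of
$C_\eps(v)$ when $s>0$ is small. Hence $h(1,\kappa s)\geq0$ for small $s>0$.
So $h$ is zero or its single leading monomial has a positive coefficient. By
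the first part of Lemma~\ref{lem:good}, whose proof applies to any form, $h$
has nonnegative coefficients on $C_\eps(v)$ for small $\eps$.

Let $D_v$ be the cone generated by $(1,0,0)$, $(1,s/2,0)$ and
$(1,s,\kappa s^2)$. It contains $v$, and it lies in $C_\eps(v)$ for small
$s$. In its coordinates,
\[
 Q=\kappa s^2\bigl((z_1+z_2+z_3)z_3-(z_2/2+z_3)^2\bigr)
  =\kappa s^2\,(z_1z_3-z_2^2/4).
\]
On $D_v$, then, $f$ is a midpoint circuit plus a form with nonnegative
coefficients.

\emph{Finitely many bad flags.} Distinct flags give opposite signs to some
linear form. If there are finitely many bad flags, we can therefore choose
the cones $D_v$ inside the orthant with disjoint interiors. Divide the rest
of the orthant into polyhedral cones. None of these contains a bad flag,
because two cones containing the same flag have a common interior point.
Lemma~\ref{lem:compact} completes the subdivision.

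\emph{Infinitely many bad flags.} At a bad flag, $v_1$ is a singular point
of the curve $f=0$ with tangent cone $y_3^2$. Each point thus carries only
finitely many bad flags. So infinitely many such real points lie on a
repeated irreducible component of the curve. This component is not a line,
since the line would be $y_3=0$, whereas $h_0(1,0)>0$. Hence $f$ is the
square of a real nonsingular quadratic form. That form is proportional to
$Q$ in~\eqref{eq:square} at every bad flag, so a cone containing a bad flag
meets the conic in its interior.

Work in the triangle $H=1$. Divide the part of the conic inside the triangle
into finitely many short arcs. To each arc attach the triangle bounded by
its chord and its two end tangents. These triangles have disjoint interiors,
as one sees by mapping the conic projectively to a circle. They can be
chosen inside the original triangle. Indeed, at an endpoint on the boundary
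the tangent points into the closed triangle, so a sufficiently short end arc
works, and the rest of the conic arc is a compact subset of the interior.

On each small triangle the equation of the conic is $z_1z_3=cz_2^2$ with
$c>0$, so $f$ is a midpoint circuit there. Divide the remaining region into
convex polygons. Their interiors miss the conic, so
Lemma~\ref{lem:compact} applies to them.
\end{proof}

\subsection{Two obstructions}\label{sec:obstructions}

\begin{proposition}\label{prop:sphere}
For $n\geq4$, the quartic $q^2$ with $q=H^2-2\sum_iz_i^2$ has no cover
certificate.
\end{proposition}
\begin{proof}
The quadratic form $q$ has one positive and $n-1\geq3$ negative eigenvalues,
so it is irreducible. It is positive at $\one$ and negative at the
coordinate vectors. Its zeros in the open orthant thus form a hypersurface
that is not contained in finitely many hyperplanes. Some zero lies in the
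interior of a leaf $T\R_{\geq0}^n$ of any proposed certificate.

By Theorem~\ref{thm:leaf} and Lemma~\ref{lem:rational}, the positive zeros
of $q(Tz)$ are given by $z^\beta=c$ for some primitive $\beta\in\Z^n$. The
irreducible polynomials $q(Tz)$ and $z^{\beta^+}-cz^{\beta^-}$ share a real
hypersurface of zeros, so they are proportional. But a quadratic form with
two terms has at most two negative eigenvalues.
\end{proof}

The second example has a single zero, a singular point of type $A_{11}$.
Plane quintics with such points are classical; see~\cite{wall}.

\begin{proposition}\label{prop:quintic}
Some nonnegative ternary quintic has no cover certificate.
\end{proposition}
\begin{proof}
In the affine plane put $Q=y-x^2$ and $V=Q+xy^2$, and define the quintic
\[
 F=(1+y)Q^2+2xy^2Q+y^5=V^2+yQ^2+y^4Q.
\]
We first check that $F>0$ on a punctured neighborhood of the origin. There
$y=(x^2+V)(1+o(1))$. If $|V|\geq|x|^5/2$, then $Q=V-xy^2=O(|V|)$ and
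$y^4=o(|V|)$, so $F=V^2(1+o(1))$. If $|V|<|x|^5/2$, then $y\sim x^2$ and
$|Q|$ is comparable to $|x|^5$. In this case $yQ^2$ is positive and
comparable to $x^{12}$, while $y^4Q=O(|x|^{13})$.

Choose a small triangle with the origin in its interior, on which $F$ is
positive elsewhere. Let $f$ be the homogenization of $F$ in the barycentric
coordinates of this triangle. Suppose that $f$ has a cover certificate.
Consider the arcs
\[
 \gamma(s)=(s,\ s^2-s^5),\qquad \widetilde\gamma(s)=\gamma(s)+(0,s^3),
 \qquad s\to0^+.
\]
Direct substitution gives
\begin{equation}\label{eq:orders}
 F(\gamma(s))\sim s^{12},\qquad F(\widetilde\gamma(s))\sim s^6.
\end{equation}
Along $\gamma$, the polynomials $1,x,y$ have orders $0,1,2$, and
$1,x,x^2,xy,y^2,Q$ have orders $0,1,2,3,4,5$. Hence a nonzero affine
function has order at most $2$ along $\gamma$, and a nonzero polynomial of
degree at most two has order at most $5$.

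Some leaf contains $\gamma(s)$ for a sequence $s\to0^+$. Its coordinates
$z_1,z_2,z_3$ are linearly independent affine functions of $(x,y)$. They are
positive on $\gamma(s)$ for small $s>0$, with orders $e_l\in\{0,1,2\}$, and
\begin{equation}\label{eq:ratio}
 z_l(\widetilde\gamma(s))=z_l(\gamma(s))\,(1+O(s)).
\end{equation}
By independence, some $e_l$ is zero. They are not all zero. Otherwise the
origin would be interior to the leaf and the only zero of $F$ in it, and
(S2) at $(w,\lambda)=(0,0)$ would make the Hessian of $F$ positive definite
there. But the quadratic part of $F$ is $y^2$.

By the homogeneous version of Theorem~\ref{thm:leaf}, on this leaf $F$ is a
finite sum of terms $mB^2$. Here $m$ is a positive monomial divided by a
polynomial with nonnegative coefficients, and $B=1-cz^\beta$ is a nonzero
binomial with $\beta\perp\one$. By~\eqref{eq:ratio},
$m(\widetilde\gamma)/m(\gamma)\to1$. By~\eqref{eq:orders}, some term has
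order $6$ along $\widetilde\gamma$, while all terms are $O(s^{12})$ along
$\gamma$. For that term,
\[
 |B(\gamma)|\leq Cs^3|B(\widetilde\gamma)|.
\]
Put $\theta=cz^\beta(\gamma(s))$. Then~\eqref{eq:ratio} gives
$|1-\theta|\leq C's^3(|1-\theta|+s\theta)$, so $\theta=1+O(s^4)$. In
particular $c>0$ and $\beta\neq0$, and $\beta$ is orthogonal to both $\one$
and $(e_1,e_2,e_3)$. These two vectors are independent, so they determine
$\beta$ up to a scalar.

If $e_k=e_l$ for some $k\neq l$, then $z^\beta$ is a power of $z_k/z_l$. For
some $c'>0$, the nonzero affine function $z_k-c'z_l$ then has order at least
$4$ along $\gamma$, which is impossible. Otherwise, after reordering,
$(e_1,e_2,e_3)=(0,1,2)$ and $z^\beta$ is a power of $z_1z_3/z_2^2$. Then
some $z_1z_3-c'z_2^2$ has order at least $6$ along $\gamma$, which is also
impossible.
\end{proof}

\subsection{Proof of the classification}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
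Statement (b) implies (a), with all multipliers equal to $1$. Statement (c)
implies (b) by Lemmas~\ref{lem:compact} and~\ref{lem:good} and
Proposition~\ref{prop:quartic}.

If (c) fails, then either $n\geq4$ and $d\geq4$, or $n=3$ and $d\geq5$. Take
the form $f$ of Proposition~\ref{prop:sphere} in the first case and that of
Proposition~\ref{prop:quintic} in the second. A cover certificate for
$H^{d-\deg f}f$ would give one for $f$, by moving the power of $H$ into the
multipliers. So (a) fails.
\end{proof}

\section{Discussion}

Theorem~\ref{thm:leaf} shows that the restriction to midpoint circuits
in~\cite{xuyu} loses nothing once all multipliers with nonnegative
coefficients are allowed. Subdivision adds something that multipliers do
not. It proves $(z_1+z_2-z_3)^2\geq0$, although this form has no nonzero
multiple in $\cA$. By Theorem~\ref{thm:cover}, the combination of all three
ingredients is still incomplete for quartics in four variables and for
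quintics in three.

The negative part of Theorem~\ref{thm:cover} applies in particular to the
integer trees of~\cite{xuyu}. The positive part allows real cones and real
coefficients, and it fails for unimodular cones with integer certificates.
For example, consider $(z_1^2-z_1z_2-z_2^2)^2$. On a unimodular cone
containing its zero ray, it is the square of an integer quadratic form of
discriminant $5$. By Corollary~\ref{cor:leaf}(ii), an integer certificate
would force a root of this form to have a rational power. Its two roots
would then be opposite and its discriminant divisible by $4$.

We give no bound on the degree of the multiplier in
Theorem~\ref{thm:leaf}. We also leave open whether the existence of a cover
certificate is decidable for an individual form outside the cases of
Theorem~\ref{thm:cover}. The slice test decides whether a proposed rational
cone can serve as a leaf, but it does not bound the number of cones.

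\end{document}
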